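# Portfolio Insurance with a Misspecified Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an investor who maximizes expected utility from terminal wealth above a floor $K$, and whose risk tolerance is positive and Lipschitz on $[K,\infty)$. He computes his optimal portfolio, as a function of time and current wealth, in a model with constant coefficients. He then applies it in a market whose volatility is $k$ times the assumed one. In every continuous semimartingale market the floor is respected. If $k$ is a continuous positive process and the drift has bounded paths, terminal wealth exceeds $K$ by $(x-x^*)^{\alpha+o(1)}$ as the initial capital $x$ decreases to a random critical level $x^*$. The exponent $\alpha$ is an explicit function of the terminal value of $k$. If the true coefficients are constant, we also find the power law of the density of terminal wealth at the floor, and all $p$ for which terminal wealth lies in $\mathbb D_{1,p}$. These answers depend on $k$ alone, and $p=1$ is the only value that works for every $k$.

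KEY WORDS: portfolio insurance, downside constraint, feedback portfolio, volatility misspecification, stochastic flow, Malliavin calculus

## 1 Introduction

We study what happens to an optimizing portfolio insurer who has the volatility wrong. Lakner & Nygren (2006) solve the consumption and investment problem with downside constraints by dividing the endowment between two accounts. The account that finances the terminal floor $K$ has an option-like optimal payoff with a kink at $K$ (see also Grossman & Vila (1989)). They prove that this payoff belongs to $\mathbb D_{1,1}$ in spite of the kink, and they compute the portfolio with the aim of expressing it in feedback form on current wealth.

In the assumed model it does not matter whether the portfolio is read off from stock prices or from wealth. In any other model it does. The wealth version describes an investor who keeps solving his problem with the money he actually has. We ask whether this investor keeps the floor, the kink, and the Malliavin differentiability of his terminal wealth.

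Suppose that his risk tolerance is positive and Lipschitz on $[K,\infty)$. Let $k$ be the ratio of the true to the assumed volatility of the fund he trades. The floor survives in every continuous semimartingale market (Proposition 3.1). The other two answers involve the probability measure

$$\mu_k(dz)=\text{const}\cdot\phi(z)^{1/k^2}\,\Phi(z)^{1-1/k^2}\,dz,\tag{1.1}$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function.

* Let $k(\cdot)$ be any continuous positive adapted process, and let the drift have bounded paths. Almost surely, the kink of terminal wealth as a function of initial capital becomes a power law. Its exponent is given by an integral against $\mu_{k(T)}$, and equals one only if $k(T)=1$ (Theorem 4.1).
* Let the true coefficients be constant. The density of terminal wealth at a small distance $z$ above the floor is of order $z^{\gamma(k)-1}$. It blows up if $k<1$ and vanishes if $k>1$ (Theorem 5.1(i)).
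* Again with constant coefficients, terminal wealth is in $\mathbb D_{1,p}$ exactly when $p<p^*(k)$. The threshold always exceeds one, is finite exactly when $k>1$, and tends to one as $k\to\infty$ (Theorem 5.1(ii) and Proposition 5.1).

None of these exponents depends on the utility function, the floor, the horizon, the interest rate, or the drifts.

Rendleman & O'Brien (1990) examined the effect of volatility errors on synthetic portfolio insurance. El Karoui, Jeanblanc-Picqué & Shreve (1998) showed that the price-based hedge of a convex claim superreplicates when volatility is overestimated, and subreplicates when it is underestimated. The closest work on wealth-based rules is Schied (2014), who proves without any probabilistic model that proportional insurance with a continuous multiplier keeps the floor. Proposition 3.1 is in the same spirit, and we claim little novelty for it. Schied's strategies, however, finish strictly above the floor. The optimal rule has an unbounded multiplier and can finish on the floor. Our theorems describe how it does so, and we know of no earlier result of this kind.

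The problem reduces to a stochastic differential equation with a drift of the critical size $(T-t)^{-1/2}$. Such a drift just fails the Ladyzhenskaya–Prodi–Serrin condition, under which flows are Sobolev differentiable with every finite exponent (Beck, Flandoli, Gubinelli & Maurelli (2019)). Several of our tools come from elsewhere. Logarithmic time is used for self-similar drifts by Gradinaru & Offret (2013), and together with Lyapunov exponents by Luo & Zhao (2026). The link between moments of a linearized flow and a principal eigenvalue goes back to Arnold (1984). Bass & Burdzy (1999) study the regularity of a different one-dimensional flow that separates paths into two outcomes.

Section 2 describes the economy and the rule. Section 3 treats the floor, Section 4 the dependence on initial capital, and Section 5 the density and the Malliavin derivative. Section 6 concludes, and three auxiliary results are proved in the Appendix.

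## 2 The economy

There are $d$ stocks and a riskless asset with constant rate $r$. The investor believes that

$$dS_i(t)=S_i(t)\Big[b_i\,dt+\sum_{j}\sigma_{ij}\,dW^j(t)\Big],\qquad 0\le t\le T,$$

with $b$ constant and $\sigma$ constant and invertible. Put $\theta=\sigma^{-1}(b-r\mathbf 1)$ and assume $\vartheta=\|\theta\|>0$. He maximizes $EU(X(T))$ subject to $X(T)\ge K$, starting from $x>e^{-rT}K$. Any consumption is financed from a separate account.

**Assumption 2.1.** $U\in C^2[K,\infty)$, $U'>0>U''$ on $[K,\infty)$, and the risk tolerance $\rho=-U'/U''$ is Lipschitz.

This assumption is in force throughout. It covers exponential utility and, for $K>0$, the logarithmic and power utilities. The letters $A$ and $c$ denote positive constants that may change from line to line.

Let $L=U'(K)$, and let $I$ be the inverse of $U'$ on $(0,L]$, extended by $I=K$ on $[L,\infty)$. Define

$$g(y)=e^{-rT}\big[I(Le^{-\vartheta y})-K\big],\qquad F(\tau,y)=\int g(y+\sqrt\tau s)\,\phi(s)\,ds .\tag{2.1}$$

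Then $g=0$ on $(-\infty,0]$, and $g'=\vartheta e^{-rT}\rho(K+e^{rT}g)$ on $[0,\infty)$. Consequently

$$0<g'\le A(1+g)\quad\text{and}\quad\log g'\text{ is Lipschitz on }[0,\infty).\tag{2.2}$$

For $\tau>0$ the function $F$ is smooth, $F_\tau=\frac12F_{yy}$, and $0<F_y\le A(1+F)$. Moreover, $F(\tau,\cdot)$ maps $\mathbb R$ onto $(0,\infty)$.

The investor trades a single fund, with weights $w=(\sigma^*)^{-1}\theta/\vartheta$. Its cumulative excess return and his discounted cushion are

$$N(t)=\sum_i\int_0^tw_i\Big(\frac{dS_i}{S_i}-r\,ds\Big),\qquad C(t)=e^{-rt}X(t)-e^{-rT}K .$$

Define $y$ by $F(T,y)=x-e^{-rT}K$. In the assumed model $N$ is a standard Brownian motion under the risk-neutral measure. Proposition 4.1 and formulas (5.25)–(5.27) of Lakner & Nygren (2006) then say that the optimal cushion is $F(T-t,y+N(t))$ and the optimal portfolio is $e^{rt}F_y(T-t,y+N(t))\,w$.

**Definition 2.1.** Define $\Delta$ by $\Delta(\tau,F(\tau,z))=F_y(\tau,z)$ for $z\in\mathbb R$, and put $\Delta(\tau,\cdot)=0$ on $(-\infty,0]$. The *feedback rule* is $\pi(t)=e^{rt}\Delta(T-t,C(t))\,w$.

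From now on prices need not follow the assumed model. Under the feedback rule the cushion satisfies

$$dC(t)=\Delta(T-t,C(t))\,dN(t),\qquad C(0)=F(T,y).\tag{2.3}$$

## 3 The insurance constraint in a continuous market

We write

$$m=\phi/\Phi,\qquad v=-m',\qquad \ell=F_{yy}/F_y .$$

The next lemma explains why the utility function will drop out of the exponents.

**Lemma 3.1.** *The function $v$ is Lipschitz, $0<v<1$, and $m(z)+v(z)\le Ae^{-z^2/4}$ for $z\ge0$. On $(0,T]\times\mathbb R$,*

$$\ell(\tau,y)=\tau^{-1/2}m(y/\sqrt\tau)+h(\tau,y),\qquad |h|\le A,\quad |h_y|\le A\tau^{-1/2}.\tag{3.1}$$

*Proof.* See Appendix. □

**Proposition 3.1.** *If $N$ is a continuous semimartingale, then (2.3) has a unique solution on $[0,T]$. Almost surely, $X(t)>Ke^{-r(T-t)}$ for all $t<T$, and $X(T)\ge K$. For $t<T$ we have $C(t)=F(T-t,Y(t))$, where*

$$Y(t)=y+N(t)-\frac12\int_0^t\ell(T-s,Y(s))\,\big(d\langle N\rangle(s)-ds\big).\tag{3.2}$$

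*Proof.* By Lemma 3.1, $\ell(\tau,\cdot)$ is Lipschitz, uniformly for $\tau$ bounded away from zero. Hence (3.2) has a unique solution on $[0,T)$, path by path and for all $y$ at once. Itô's rule and $F_\tau=\frac12F_{yy}$ show that $F(T-t,Y(t))$ is a positive solution of (2.3).

Conversely, any solution of (2.3) is transformed by the inverse of $F(T-t,\cdot)$ into a solution of (3.2), up to its first zero. This gives uniqueness.

Finally, $1+C$ is a constant multiple of the stochastic exponential of $\int\Delta(1+C)^{-1}dN$. The integrand is bounded, so $C$ extends continuously to $T$. □

## 4 Terminal wealth as a function of the initial capital

In this section the true market satisfies the following condition.

**Assumption 4.1.** $dN(t)=a(t)\,dt+k(t)\,dB(t)$, where $B$ is a Brownian motion in the underlying filtration, $a$ is progressively measurable with bounded paths, and $k$ is adapted with continuous, strictly positive paths on $[0,T]$.

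The assumed model corresponds to $k\equiv1$. For a number $q>0$ put

$$\bar v(q)=\int v\,d\mu_q,\qquad \alpha(q)=\frac1{1+(q^2-1)\bar v(q)} .\tag{4.1}$$

Since $0<\bar v<1$, we have $\alpha(q)>1$ for $q<1$, $\alpha(1)=1$, and $0<\alpha(q)<1$ for $q>1$.

### 4.1 The backward flow

We solve (3.2) backwards from maturity. Let

$$\hat N(\tau)=N(T-\tau)-N(T),\quad \hat B(\tau)=B(T-\tau)-B(T),\quad \eta(\tau)=\tfrac12\big(k(T-\tau)^2-1\big).$$

For $\xi>0$ consider the equation

$$Q_\tau(\xi)=\xi+\hat N(\tau)+\int_0^\tau\eta(s)\,\ell(s,Q_s(\xi))\,ds,\qquad 0\le\tau\le T.\tag{4.2}$$

By (3.1) there is $A_0\ge1$ such that $|\eta(\tau)\ell(\tau,z)|\le A_0/(2\sqrt\tau)$ for $z\ge0$. Put

$$\bar N(\tau)=\max_{s\le\tau}|\hat N(s)|+A_0\sqrt\tau,\qquad \tau_\xi=T\wedge\inf\{\tau:\bar N(\tau)\ge\xi/2\}.$$

Note that $\tau_\xi\le\xi^2/4$. The following lemma holds for every continuous path $\hat N$, and its constants depend on the path only through $\max|\eta|$.

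**Lemma 4.1.** *(i) Equation (4.2) has a unique solution. It is $C^1$ in $\xi$, with positive derivative $Q'_\tau(\xi)$, and*

$$\Big|\log Q_\tau'(\xi)+\int_0^\tau\eta(s)\,v\big(Q_s(\xi)/\sqrt s\big)\frac{ds}s\Big|\le A.\tag{4.3}$$

*(ii) We have $|Q_\tau(\xi)-\xi|\le\xi/2$ for $\tau\le\tau_\xi$, and $\int_0^{\tau_\xi}v(Q_s(\xi)/\sqrt s)\,ds/s\le A$.*

*(iii) $Q_T$ maps $(0,\infty)$ onto an interval $(y^*,\infty)$, where $y^*\ge-\infty$. Put $\Xi=Q_T^{-1}(y)$ if $y>y^*$, and $\Xi=0$ otherwise. Then*

$$X(T)=K+e^{rT}g(\Xi),\qquad \Xi\le2\max\{y,\bar N(T)\}.\tag{4.4}$$

*Proof.* On $[\xi/4,\infty)$ both $|\ell(\tau,\cdot)|$ and $|\ell_y(\tau,\cdot)|$ are bounded by a multiple of $\tau^{-1/2}$, which is integrable. The usual theory of ordinary differential equations therefore applies to $Q-\hat N$ near $\tau=0$. Away from $\tau=0$ the coefficient is globally Lipschitz. We obtain existence, uniqueness, and $Q'_\tau=\exp\int_0^\tau\eta\,\ell_y(s,Q_s)\,ds$. Now (4.3) follows from (3.1).

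As long as $Q$ stays nonnegative, $|Q_\tau-\xi|\le\bar N(\tau)$. This gives the first claim in (ii). The integral in (ii) is then at most $A\int_0^{\xi^2/4}e^{-\xi^2/(16s)}ds/s$, which does not depend on $\xi$.

If $\xi\ge2\bar N(T)$, then $Q_T(\xi)\ge\xi/2$. This gives the range of $Q_T$ and the bound on $\Xi$. If $y>y^*$, then $t\mapsto Q_{T-t}(\Xi)$ solves (3.2), so $Y(t)\to\Xi$ and $C(T)=g(\Xi)$. If $y\le y^*$, then $Y(t)<Q_{T-t}(\xi)$ for every $\xi>0$, because solutions of (3.2) cannot cross. In that case $0\le C(T)\le g(\xi)$ for every $\xi>0$, so $C(T)=0$. □

### 4.2 The exponent at the critical capital

We pass to the logarithmic time $u=\log\tau$ and set

$$Z(u)=e^{-u/2}Q_{e^u}(\xi),\qquad n(u)=e^{-u/2}\hat N(e^u),\qquad O(u)=e^{-u/2}\hat B(e^u).$$

Here $O$ is a stationary Ornstein–Uhlenbeck process, with $dO=-\frac12O\,du+d\mathcal W$ and $d\mathcal W(u)=e^{-u/2}d\hat B(e^u)$.

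**Lemma 4.2.** *Almost surely, $|u_0|^{-1}\int_{u_0}^{\log T}|n(u)-k(T)O(u)|\,du\to0$ as $u_0\to-\infty$.*

*Proof.* See Appendix. □

Write $X^x(T)$ for the terminal wealth obtained from the initial capital $x$.

**Theorem 4.1.** *Under Assumptions 2.1 and 4.1, there is almost surely a finite level $x^*>e^{-rT}K$ such that $X^x(T)=K$ for $e^{-rT}K<x\le x^*$, $X^x(T)>K$ for $x>x^*$, and*

$$\lim_{x\downarrow x^*}\frac{\log\big(X^x(T)-K\big)}{\log(x-x^*)}=\alpha(k(T)).\tag{4.5}$$

*Proof. Step 1: stationary comparison processes.* For $q>0$ let $\eta_q=(q^2-1)/2$ and $\kappa_q(z)=z/2-\eta_qm(z)$. Then

$$\kappa_q'=\tfrac12\big(1+(q^2-1)v\big)\ge\tfrac12\min(1,q^2).\tag{4.6}$$

Hence solutions of $\dot V=-V/2+\eta_qm(V+qO)$ approach one another exponentially fast. Start from zero at a time tending to $-\infty$. In the limit we obtain a solution $V^q$ that is a shift-equivariant function of the past of $O$.

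The process $Z^q=V^q+qO$ solves $dZ^q=q\,d\mathcal W-\kappa_q(Z^q)\,du$, and $(O,Z^q)$ is stationary and ergodic. The invariant density of $Z^q$ is proportional to $\exp(-2q^{-2}\int\kappa_q)$, so its law is $\mu_q$. Since $\dot V^q$ is stationary and integrable, $|V^q(u)|$ grows at most linearly as $u\to-\infty$.

Fix a path on which Lemma 4.2 holds, on which $N$ is Hölder continuous of every order below $1/2$, and on which the ergodic averages used here converge for all rational $q$. Constants may now depend on this path, but not on $q$ or $\xi$.

*Step 2: comparison.* Write $\eta$ for $\eta(e^u)$. By (3.1) and (4.2), $V=Z-n$ satisfies

$$\dot V=-V/2+\eta\,m(V+n)+\eta\,e^{u/2}h .$$

Let $\delta=V-V^q$. Adding and subtracting $\eta\,m(V^q+n)$ gives $\dot\delta=-c(u)\delta+\beta(u)$. By (4.6), $c(u)\ge c:=\frac12\min(1,\min_tk(t)^2)>0$. Since $m$ is Lipschitz, $|\beta|\le A\Lambda_q$, where

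$$\Lambda_q(u)=|n-qO|+|\eta-\eta_q|\,(1+|Z^q|)+e^{u/2}.$$

Put $u_0=\log\tau_\xi$ and $u_1=\log T$. Variation of constants yields

$$\int_{u_0}^{u_1}\min(1,|\delta|)\,du\le A\Big(1+\log^+|\delta(u_0)|+\int_{u_0}^{u_1}\Lambda_q\,du\Big).\tag{4.7}$$

Hölder continuity and $\tau_\xi\le\xi^2/4$ give $\tau_\xi=\xi^{2+o(1)}$ as $\xi\downarrow0$. Lemma 4.1(ii) gives $|V(u_0)|\le2\xi/\sqrt{\tau_\xi}$. Therefore $\log^+|\delta(u_0)|=o(|u_0|)$. By Lemma 4.2 and the ergodic theorem,

$$\limsup_{\xi\downarrow0}\frac1{|u_0|}\int_{u_0}^{u_1}\Lambda_q\,du\le\varepsilon_q:=|q-k(T)|+|\eta_q-\eta_{k(T)}|\int(1+|z|)\,\mu_q(dz).$$

Because $v$ is bounded and Lipschitz, $|\eta v(Z)-\eta_qv(Z^q)|\le A(\min(1,|\delta|)+\Lambda_q)$. Thus (4.7) and the ergodic theorem imply

$$\limsup_{\xi\downarrow0}\Big|\frac1{|u_0|}\int_{u_0}^{u_1}\eta\,v(Z)\,du-\eta_q\bar v(q)\Big|\le A\varepsilon_q .$$

Let $q\to k(T)$ through the rationals. The measures $\mu_q$ have Gaussian tails, locally uniformly in $q$, so $\varepsilon_q\to0$ and $\bar v(q)\to\bar v(k(T))$. Hence the average converges to $\eta_{k(T)}\bar v(k(T))$.

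*Step 3: conclusion.* Let $\alpha=\alpha(k(T))$. By (4.3), Lemma 4.1(ii), and $|u_0|\sim2\log(1/\xi)$,

$$Q_T'(\xi)=\xi^{1/\alpha-1+o(1)}\qquad(\xi\downarrow0).$$

This is integrable at zero. Hence $y^*$ is finite and $Q_T(\xi)-y^*=\xi^{1/\alpha+o(1)}$. Put $x^*=e^{-rT}K+F(T,y^*)$. The theorem follows from (4.4), since $F_y(T,y^*)>0$ and $0<g'(0+)<\infty$. □

## 5 The distribution and the Malliavin derivative of terminal wealth

We now assume that $a\in\mathbb R$ and $k>0$ are constants, so that $\eta=(k^2-1)/2$. This is the case when the true stocks are geometric Brownian motions with an invertible volatility matrix $\tilde\sigma$, and then $k=\|\tilde\sigma^*w\|$. Since $a$ is arbitrary, the results apply under both the physical and the risk-neutral measure.

All constants are now deterministic. The notation $\asymp$ means that the ratio of the two sides lies between two positive constants.

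### 5.1 The exponents

For real $p$ define

$$\chi(p)=1+\inf\Big\{\int\big[k^2\psi'^2+(1-p)(k^2-1)\,v\,\psi^2\big]d\mu_k:\ \psi\in H^1(\mu_k),\ \int\psi^2d\mu_k=1\Big\},\tag{5.1}$$

and put

$$\gamma(k)=\chi(0),\qquad p^*(k)=\sup\{p\ge1:\chi(p)>0\}.$$

The operator $\mathcal L=\frac{k^2}2\partial^2-\kappa_k\partial$ is self-adjoint in $L^2(\mu_k)$. Its negative is unitarily equivalent to a Schrödinger operator with potential $\kappa_k^2/(2k^2)-\kappa_k'/2$, which tends to infinity at $\pm\infty$. Since $v$ is bounded, the infimum in (5.1) is a simple eigenvalue. It is attained at a smooth $\psi>0$ satisfying

$$\mathcal L\psi+(p-1)\eta\,v\,\psi=\lambda_p\psi,\qquad\lambda_p=\tfrac12(1-\chi(p)).\tag{5.2}$$

**Proposition 5.1.** *For $p\ge1$, $\chi(p)>0$ if and only if $p<p^*(k)$. Moreover:*

*(i) If $k=1$, then $\gamma=1$ and $p^*=\infty$.*

*(ii) If $k<1$, then $k^2<\gamma<1/\alpha(k)<1$ and $p^*=\infty$.*

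*(iii) If $k>1$, then $1<\gamma<1/\alpha(k)<k^2$ and*

$$\frac{k^2}{k^2-1}<p^*(k)<\frac1{1-\alpha(k)} .\tag{5.3}$$

*(iv) As $k\to\infty$, $\alpha(k)\to0$ and $p^*(k)\to1$.*

*Proof.* The function $\chi$ is concave, $\chi(1)=1$, and $\chi\equiv1$ if $k=1$. Suppose that $s=(1-p)(k^2-1)$ is not zero. Then

$$\min(0,s)<\chi(p)-1<s\,\bar v(k).$$

The left inequality follows by evaluating (5.1) at its minimizer and using $0<v<1$. The right one follows by testing with $\psi\equiv1$, which does not solve (5.2).

Taking $p=0$ gives the bounds on $\gamma$. If $k<1$, then $\chi\ge1$ on $[1,\infty)$. If $k>1$, then $\chi(p)\to-\infty$ as $p\to\infty$. Thus $p^*$ is the unique zero of $\chi$ in $(1,\infty)$, and taking $p=p^*$ gives (5.3).

For $k\ge1$ we have $\min(\phi,\Phi)\le\phi^{1/k^2}\Phi^{1-1/k^2}\le e^{-z^2/(2k^2)}$. Hence $\bar v(k)\ge c/k$ with an absolute constant $c$, which proves (iv). □

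Both parts of the next theorem rest on one estimate.

**Proposition 5.2.** *On $\{\Xi>0\}$ let $J=1/Q'_{T/2}(\Xi)$. For every real $p$, the measure $E[J^p;\Xi\in d\xi]$ on $(0,\infty)$ has a density $M_p$ that is bounded on $[\sqrt T,\infty)$ and satisfies*

$$M_p(\xi)\asymp\xi^{\chi(p)-1},\qquad0<\xi\le\sqrt T.\tag{5.4}$$

*Proof.* See Appendix. □

### 5.2 The density at the floor and the classes $\mathbb D_{1,p}$

Let $D$ be the gradient operator on the Wiener space of $B$. The class $\mathbb D_{1,p}$ is the closure of the Wiener polynomials under the norm $(E|G|^p+E\|DG\|_{L^2}^p)^{1/p}$.

We use the following characterization (Sugita (1985); Bogachev (1998), Chapter 5). Let $1<p<\infty$, $G\in L^p$, and $\Psi\in L^p(\Omega;L^2[0,T])$. Then $G\in\mathbb D_{1,p}$ with $DG=\Psi$ if and only if two conditions hold for every Cameron–Martin direction $H$:

* $G$ has a version that is locally absolutely continuous on the lines parallel to $H$;
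* $\epsilon^{-1}[G(B+\epsilon H)-G(B)]\to\int_0^T\Psi_t\dot H(t)\,dt$ in probability as $\epsilon\to0$.

**Theorem 5.1.** *Let Assumption 2.1 hold, let $N(t)=at+kB(t)$ with constants $a$ and $k>0$, and let $x>e^{-rT}K$.*

*(i) $X(T)$ has an atom at $K$. On $(K,\infty)$ it has a density whose value at $K+z$ is $\asymp z^{\gamma(k)-1}$ for small $z>0$.*

*(ii) For $1\le p<\infty$, $X(T)\in\mathbb D_{1,p}$ if and only if $p<p^*(k)$. In that case*

$$D_tX(T)=\frac{k\,\vartheta\,\rho(X(T))}{Q'_{T-t}(\Xi)}\,1_{\{X(T)>K\}}.\tag{5.5}$$

*In particular, $\mathbb D_{1,1}$ is the only one of these classes that contains $X(T)$ for every $k$.*

*Proof.* (i) The statement about the density is Proposition 5.2 with $p=0$, combined with (4.4) and $0<g'(0+)<\infty$.

The flow of (3.2) over $[0,T/2]$ is an increasing homeomorphism of $\mathbb R$. Hence $\{X(T)=K\}=\{Y(T/2)\le Q_{T/2}(0+)\}$, and $Q_{T/2}(0+)$ is finite by Theorem 4.1. These two variables are independent, and $Y(T/2)$ has a positive density (Step 1 in the proof of Proposition 5.2). So the event has positive probability.

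(ii) Let $\Psi_t$ be the right side of (5.5). On $\{\Xi>0\}$ it equals $ke^{rT}g'(\Xi)/Q'_{T-t}(\Xi)$. We first show that

$$E\|\Psi\|_{L^2}^p<\infty\iff p<p^*(k).\tag{5.6}$$

By (4.4), $\Xi$ has Gaussian tails. By (2.2), $X(T)$ and $g'(\Xi)$ therefore have moments of all orders. If $k\le1$, then (4.3) gives $1/Q'_\tau\le A$, and (5.6) follows.

If $k>1$, then (4.3) gives $1/Q'_\tau(\Xi)\le AJ$ for all $\tau\le T$, and $1/Q'_\tau(\Xi)\ge cJ$ for $\tau\ge T/2$. Thus $\|\Psi\|_{L^2}\asymp g'(\Xi)J$ on $\{\Xi>0\}$. The contribution of $\{\Xi>\sqrt T\}$ to the expectation in (5.6) is at most

$$A\,\big(E[g'(\Xi)^{2p}e^{\Xi}]\big)^{1/2}\Big(\int_{\sqrt T}^\infty e^{-\xi}M_{2p}(\xi)\,d\xi\Big)^{1/2}<\infty .$$

The contribution of $\{0<\Xi\le\sqrt T\}$ is comparable to $\int_0^{\sqrt T}\xi^{\chi(p)-1}d\xi$, which is finite exactly when $\chi(p)>0$. This proves (5.6).

Next, replace $B$ by $B+\epsilon H$. The argument of Lemma 4.1(i) shows that $Q_T(\xi)$ is $C^1$ in $(\epsilon,\xi)$, with

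$$\partial_\epsilon Q_T(\xi)=-k\int_0^T\frac{Q_T'(\xi)}{Q_\tau'(\xi)}\,\dot H(T-\tau)\,d\tau .$$

For $\xi>0$ we have $\{\Xi>\xi\}=\{Q_T(\xi)<y\}$ and $\{\Xi<\xi\}=\{Q_T(\xi)>y\}$. So $X(T)$ is continuous in $\epsilon$, on every path. By the implicit function theorem it is $C^1$ wherever it exceeds $K$, with derivative $\int\Psi_t\dot H\,dt$.

Suppose $p>1$ and $X(T)\in\mathbb D_{1,p}$. Using a countable dense set of directions, we get $DX(T)=\Psi$ on $\{X(T)>K\}$. Then (5.6) gives $p<p^*$.

Conversely, let $1<p<p^*$. Disintegrate Wiener measure along $H$. By (5.6), $\int\Psi_t\dot H\,dt$ is locally integrable on almost every line parallel to $H$. On such a line, and for $z>0$, the function $(X(T)-K-z)^+$ is locally Lipschitz, with derivative $1_{\{X(T)>K+z\}}\int\Psi_t\dot H\,dt$ almost everywhere. Letting $z\downarrow0$ shows that $X(T)$ is locally absolutely continuous on the line, with derivative $\int\Psi_t\dot H\,dt$.

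By Fubini's theorem the difference quotients at $\epsilon=0$ converge almost surely. Hence $X(T)\in\mathbb D_{1,p}$ and (5.5) holds. The case $p=1$ follows because $p^*>1$. The last assertion follows from Proposition 5.1(iv). □

**Example 5.1.** For logarithmic and power utilities, $\rho(x)=\rho_1x$ with $\rho_1>0$. Direct integration in (2.1) gives the rule

$$\pi(t)=\rho_1\Big[X(t)-Ke^{-r(T-t)}\,\Phi\big(-Y(t)/\sqrt{T-t}\big)\Big](\sigma^*)^{-1}\theta .$$

The bracket is the constraint-adjusted wealth of Lakner & Nygren (2006), without its consumption term and with the state $Y(t)$ inferred from current wealth.

Numerical quadrature, on which no proof relies, gives $\alpha(1/2)\approx2.6$ and $\alpha(2)\approx0.49$. By (5.3), the second value indicates that $X(T)$ is already outside $\mathbb D_{1,2}$ when the true volatility is twice the assumed one.

**Example 5.2.** For exponential utility, $g$ is a multiple of $y^+$ and $h=0$. Work under the true risk-neutral measure, so that $a=0$. Taking $q=k$ in the proof of Theorem 4.1 makes $\beta=0$, so $\delta(u_1)\to0$ as $\xi\downarrow0$. Thus $y^*=\sqrt T\,Z^k(\log T)$, and the probability of finishing on the floor is explicit:

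$$P(X(T)=K)=\mu_k\big([y/\sqrt T,\infty)\big).$$

## 6 Concluding remarks

In a continuous market, feedback on wealth protects the floor against any error in the volatility. The error appears instead in the way terminal wealth leaves the floor. With constant coefficients, an insurer who overestimates volatility ends very slightly above the floor disproportionately often. One who underestimates it has a terminal wealth that is not Lipschitz in his capital and has only finitely many moments of its Malliavin derivative.

We have treated the terminal account on its own. An investor who also pays for constrained consumption out of the same balance follows a different feedback rule, and our proofs do not cover that case.

## 7 Appendix

**Proof of Lemma 3.1.** Let $\nu_z$ be the law on $(0,\infty)$ with density $\phi(s-z)/\Phi(z)$. These laws form an exponential family with cumulant function $z^2/2+\log\Phi(z)$. So $\nu_z$ has mean $z+m(z)$, variance $1-v(z)$, and third central moment $-v'(z)$. Hence $v<1$ and $v=m\,(z+m)>0$. The last formula also gives the bound for $z\ge0$.

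Under $\nu_z$ the variable $S=s-z^+$ satisfies

$$\nu_z(|S|>t)\le2e^{-t^2/2},\qquad t\ge0,\ z\in\mathbb R.\tag{7.1}$$

For $z\ge0$ this follows from $\Phi(z)\ge\frac12$. For $z<0$ it follows from $\phi(s+t-z)\le e^{-t^2/2}\phi(s-z)$. In particular $v'$ is bounded.

Now let $z=y/\sqrt\tau$, so that $F_y(\tau,y)=\int_0^\infty g'(\sqrt\tau s)\phi(s-z)\,ds$. Let $\tilde\nu$ be the probability measure proportional to $\omega\,d\nu_z$, where $\omega(s)=g'(\sqrt\tau s)/g'(\sqrt\tau z^+)$ and $g'(0)$ is the right derivative. Differentiating $\log F_y$ once and twice in $z$ gives

$$\sqrt\tau\,h=\operatorname{mean}\tilde\nu-\operatorname{mean}\nu_z,\qquad\tau h_y=\operatorname{var}\tilde\nu-\operatorname{var}\nu_z .$$

By (2.2), $|\log\omega|\le A\sqrt\tau|S|$. So (7.1) gives $\int\omega\,d\nu_z\ge c$ and $\int|S|^j|\omega-1|\,d\nu_z\le A\sqrt\tau$ for $j=0,1,2$. Both differences are therefore at most $A\sqrt\tau$ in absolute value. □

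**Proof of Lemma 4.2.** The drift contributes at most $e^{u/2}\sup|a|$ to $|n(u)|$ and can be ignored. Replacing $k$ by $k\wedge M$ does not change $\int k\,dB$ on $\{\max k\le M\}$, so we may assume that $k$ is bounded.

Let $t_j=T(1-e^{-j})$. With suprema over $t\in[t_j,t_{j+1}]$, put

$$R_j=e^{j/2}\sup\Big|\int_{t_j}^t(k(s)-k(t_j))\,dB(s)\Big|,\qquad R_j'=e^{j/2}\sup|B(t)-B(t_j)| .$$

Doob's inequality gives

$$E[R_j^2\,|\,\mathcal F(t_j)]\le4T\,E\Big[\sup_{s\ge t_j}|k(s)-k(t_j)|^2\,\Big|\,\mathcal F(t_j)\Big].$$

The right side is bounded, and tends to zero almost surely by Hunt's lemma (dominated convergence for conditional expectations). The strong law for $L^2$-bounded martingale differences then shows that the Cesàro means of $R_j$ tend to zero. The $R'_j$ are independent, identically distributed and integrable. So the Cesàro means of $r_j=R_j+|k(t_j)-k(T)|R_j'$ tend to zero as well.

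The function $t\mapsto\int_0^tk\,dB-k(T)B(t)$ oscillates by at most $2e^{-j/2}r_j$ on $[t_j,t_{j+1}]$. Hence, when $T-e^u\in[t_j,t_{j+1}]$,

$$|n(u)-k(T)O(u)|\le A\sum_{i\ge0}e^{-i/2}r_{j+i}.$$

Each such range of $u$ has length one, and the Cesàro means of the right side tend to zero. □

**Proof of Proposition 5.2.**

*Step 1: a formula for $M_p$.* Fix the Brownian bridge of $B$ on $[0,T/2]$. Then $Y(T/2)$ is a $C^1$ function of the independent Gaussian variable $B(T/2)$, with derivative

$$\frac{2k}T\int_0^{T/2}\exp\Big(-\eta\int_t^{T/2}\ell_y(T-s,Y(s))\,ds\Big)dt\in[c,A].$$

Averaging over the bridge shows that $Y(T/2)$ has a bounded, continuous, strictly positive density $f$.

The map $Q_{T/2}$ is independent of $Y(T/2)$. For $\xi>0$, we have $\Xi=\xi$ exactly when $Y(T/2)=Q_{T/2}(\xi)$. A change of variables gives

$$M_p(\xi)=E\big[Q'_{T/2}(\xi)^{1-p}f(Q_{T/2}(\xi))\big].\tag{7.2}$$

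For $\xi\le\sqrt T$ we have $\tau_\xi\le T/4$. Put $\Theta_\xi=\xi/\sqrt{\tau_\xi}\ge2$. By Brownian scaling,

$$P(\Theta_\xi\ge s)\le P\Big(k\max_{t\le1}|B^0(t)|+A\ge s/2\Big)\le Ae^{-cs^2}\tag{7.3}$$

uniformly in such $\xi$, where $B^0$ is a standard Brownian motion.

For $\xi\ge\sqrt T$ we have $\tau_\xi\ge\tau_{\sqrt T}$. Lemma 4.1 then gives $|\log Q'_{T/2}(\xi)|\le A+2|\eta|\log\Theta_{\sqrt T}$. So $M_p$ is bounded on $[\sqrt T,\infty)$.

*Step 2: $\log\psi$ is Lipschitz.* Write $\mathcal V=(p-1)\eta v$. Let

$$G_t(z)=E\exp\int_0^t\mathcal V(\zeta^z(s))\,ds,$$

where $\zeta^z$ is the diffusion with generator $\mathcal L$ started at $z$. Drive all these diffusions by the same noise. By (4.6), $|\zeta^z(s)-\zeta^{z'}(s)|\le e^{-cs}|z-z'|$. Since $\mathcal V$ is Lipschitz, $\log G_t$ has a Lipschitz constant $A_1$ that does not depend on $t$.

By the Feynman–Kac formula and the spectral theorem, $e^{-\lambda_pt}G_t$ converges in $L^2(\mu_k)$ to a positive multiple of $\psi$. Hence $|\psi'/\psi|\le A_1$.

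*Step 3: a change of measure.* Now let $u_1=\log(T/2)$. In the filtration of $\hat B$, equations (3.1) and (4.2) give

$$dZ=k\,d\mathcal W+\big[-\kappa_k(Z)+\varepsilon(u,Z)\big]du,\tag{7.4}$$

where $\varepsilon(u,z)=e^{u/2}[\eta\,h(e^u,e^{u/2}z)-a]$. In particular $|\varepsilon|\le Ae^{u/2}$. For the solution of (7.4) started from $z$ at a time $u_0\le u_1$, define

$$\Gamma(u_0,z)=E\Big[\exp\Big(\int_{u_0}^{u_1}(\mathcal V(Z)-\lambda_p)\,du\Big)f\big(e^{u_1/2}Z(u_1)\big)\Big].$$

Itô's rule for $\log\psi(Z)$ and (5.2) show that the exponential equals

$$\frac{\psi(z)}{\psi(Z(u_1))}\;\mathcal E\;\exp\int_{u_0}^{u_1}\varepsilon\,\frac{\psi'}{\psi}(Z)\,du,$$

where $\mathcal E$ is the stochastic exponential of $k\int(\psi'/\psi)(Z)\,d\mathcal W$ over $[u_0,u_1]$. The last factor lies between two positive constants, uniformly in $u_0$. By Step 2, $\mathcal E$ is the density of a probability measure $P'$. Therefore

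$$\Gamma(u_0,z)\asymp\psi(z)\,E'\big[f(e^{u_1/2}Z(u_1))/\psi(Z(u_1))\big].\tag{7.5}$$

Under $P'$ the drift of $Z$ is $-\kappa_k(Z)$ plus a uniformly bounded term. By (4.6), the drift of $\cosh(A_1Z)$ is then at most $A-\cosh(A_1Z)$. So

$$E'\cosh(A_1Z(u_1))\le A+\cosh(A_1z).\tag{7.6}$$

Since $f$ is bounded and $\psi^{\pm1}(z)\le Ae^{A_1|z|}$, (7.5) and (7.6) give $\Gamma(u_0,z)\le Ae^{2A_1|z|}$.

Estimate (7.6) also shows that the laws of $Z(u_1)$ under $P'$ are tight, for $u_0\le u_1$ and $z$ in a bounded set. The function inside the expectation in (7.5) is positive and continuous. Hence $\Gamma$ is bounded away from zero for such $u_0$ and $z$.

*Step 4: conclusion.* Let $\xi\le\sqrt T$. Combine (7.2), Lemma 4.1(i) and (ii), and the strong Markov property at $\tau_\xi$. With $u_0=\log\tau_\xi$ we obtain

$$M_p(\xi)\asymp E\big[\tau_\xi^{-\lambda_p}\,\Gamma(u_0,Z(u_0))\big]=\xi^{\chi(p)-1}\,E\big[\Theta_\xi^{2\lambda_p}\,\Gamma(u_0,Z(u_0))\big].$$

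By Lemma 4.1(ii), $0<Z(u_0)\le\frac32\Theta_\xi$. The last expectation is bounded above by Step 3, (7.3), and $\Theta_\xi\ge2$.

For the lower bound, use (7.3) to choose $s$ with $P(\Theta_\xi\le s)\ge\frac12$ for all $\xi\le\sqrt T$. On this event the integrand is bounded away from zero, by Step 3. This proves (5.4). □
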